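# Simulations of Any-Order Recurrent Models by Shallow Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication arguments show that one-layer Transformers need nearly linear size for some tasks that small recurrent models (RNNs) solve, such as bounded Dyck languages. Every task separated in this way also becomes hard for RNNs once its input is reordered. We ask what advantage recurrence keeps on length-$N$ tasks that have an RNN with $R$ states for *every* reading order. We show that one attention head of width $O(R)$ computes every such task. More generally, width $5r$ suffices whenever the communication matrix has rank at most $r$ under every partition. This is optimal up to a logarithmic factor, so about $\log N$ bits of recurrent state can be worth $\Omega(N)$ bits of attention. Neither a short chain of thought nor another commutative pooling operation closes this exponential gap. Our main result is that two layers with a chain of thought do close it: the width and the number of steps can be polynomial in $\log R$ and $\log N$, even with uniform attention. The tasks need not be symmetric, and the RNNs for different orders may be unrelated.

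## 1 Introduction

Bhattamishra, Hahn, Blunsom and Kanade [1] compare Transformers and recurrent models through two communication protocols. A small RNN gives a short protocol when the input is cut into a prefix and a suffix. A small one-layer Transformer gives one for every partition of the positions. Their separation on bounded Dyck languages comes from this difference, since the task is easy across contiguous cuts and hard across the cut between odd and even positions.

An RNN made to read the odd positions first would fail at the same task. The separation therefore depends on giving the RNN a convenient order, as does every separation proved by partitioning the input. This suggests a question: *if a task is easy for RNNs in every reading order, is it easy for shallow Transformers?*

**Our Contributions.** Let $R(f)$ be the number of states that an RNN needs to compute $f$ in the worst order. Its hidden state then has about $\log R(f)$ bits.

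**(i) A converse to the communication bound.** If $f$ has rank at most $r$ under every partition, then one layer with one head and width $5r$ computes it (Theorem 1). One can take $r=R(f)$, or $r=2^C$ if every partition has a $C$-bit protocol.

**(ii) A separation that does not use order.** Some tasks require one-layer Transformers of size $\Omega(R(f))$, even with a chain of thought (Theorem 2). This is exponentially larger than their communication complexity.

**(iii) Limits of pooling.** An explicit task with $R(f)\le 2N$ requires $\Omega(\sqrt N)$ bits when attention is replaced by any commutative and associative operation (Theorem 3).

**(iv) A polynomial simulation with two layers.** Every $f$ is determined by $\mathrm{poly}(\log R(f),\log N)$ adaptive counting queries (Theorem 4). A two-layer Transformer with uniform attention therefore computes $f$ with width and chain of thought of that size (Theorem 5). By (ii), the second layer is necessary.

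**Our Techniques.** For (i), we show that all but $3r$ positions act through commuting matrices, and we encode their product as a sum. For (iv), we locate small parts of the input that behave as integer counters. A change at any other position can be offset by moving these counters. The Steinitz lemma orders the changes so that no counter overflows.

### 1.1 Related Work

**Expressivity of Sequence Models.** Communication lower bounds are known for one layer [1, 2, 3] and for several masked layers [4]. Kozachinskiy et al. [5] show that indexing favors RNNs or attention according to whether the index comes first or last. Recent one-layer bounds for parity restrict the computation that follows attention [6, 7], which we leave unrestricted. Barceló et al. [8] characterize chain-of-thought length for one hard-attention layer by decision-tree rank. Liu et al. [9] simulate automata in logarithmic depth, with size polynomial in the number of states.

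**Converses in communication and streaming.** The closest earlier result is due to Szegedy [10]. He showed that a language has bounded communication under every partition exactly when it has a program over a finite commutative monoid. Lemma 1 gives a quantitative form, and Theorem 3 shows that monoids cannot give a polynomial simulation. Feldman et al. [11] convert streaming algorithms for *symmetric* functions into mergeable summaries. Conversions into linear sketches [12, 13] assume that the algorithm already supports deletions. Hatami et al. [14] convert protocols for XOR functions into parity decision trees. Theorem 4 assumes no symmetry, deletions or group structure.

## 2 Definitions

Throughout, $f:\Sigma^N\to\{0,1\}$ is non-constant, logarithms have base 2, and $\Lambda=\lceil\log(N|\Sigma|^2)\rceil$.

**Partitions.** A *pattern* is an assignment $u\in\Sigma^J$ to a set $J\subseteq[N]$ of positions. We write $(u,w)$ for the union of patterns on disjoint sets. The matrix $f_J$ has entries $f(u,w)$, with rows $u\in\Sigma^J$ and columns $w\in\Sigma^{[N]\setminus J}$. We write $u\sim v$ if two patterns on $J$ have equal rows. This equivalence is preserved by extension: $u\sim v$ implies $(u,w)\sim(v,w)$.

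Maximizing over $J$, let $R(f)$ be the number of distinct rows of $f_J$, let $r(f)$ be its real rank, and let $C(f)$ be its deterministic communication complexity. Then
$$r(f)\le R(f),\qquad \log r(f)\le C(f)\le\lceil\log R(f)\rceil+1.$$

**Recurrent Models.** As in [1], an RNN has arbitrary time-dependent transition and output functions. The number $R(f)$ is the least $R$ such that, for each ordering of the positions, some RNN with $R$ states computes $f$ in that order. Indeed, inequivalent prefixes need different states, and the equivalence classes can serve as states.

**Transformers.** We use unmasked softmax attention, as defined in [1], with $H$ heads, width $m$ and precision $p$. Queries, keys, values and head outputs are vectors of $m$ numbers with $p$ bits each. The *size* is $S=mpH$. The embedding is an arbitrary function of a symbol and its position. Each feedforward block is an arbitrary function of a position's vector and its head outputs. The answer is read at the last position.

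A computation with *$T$ passes* runs the model $T$ times and appends the output token after each of the first $T-1$ runs. These tokens form the chain of thought. Attention is *uniform* if all queries are zero.

Our constructions use attention only to average polynomially bounded integers. They tolerate inverse-polynomial error, including the rounding of [1]. Our lower bound holds for any fixed rule that computes a head's output from its query, keys and values.

## 3 A Converse for 1-layer Transformers

Theorem 4 of [1] implies that a one-layer Transformer for $f$ has $mH(p+\log N)=\Omega(\log r(f))$. We show that the rank also gives an upper bound.

**Theorem 1.** *Every $f$ is computed in one pass by a one-layer Transformer with one uniform head, width at most $5r(f)$ and precision $O(\Lambda)$.*

The main step is a structural lemma.

**Lemma 1.** *Let $r=r(f)$ and let $q>r$ be prime. There are a set $P$ of at most $3r$ positions, a commutative $\mathbb F_q$-algebra $\mathcal A$ of dimension at most $r$, and elements $G_i(a)\in\mathcal A$, such that $x_P$ and $\prod_{i\notin P}G_i(x_i)$ determine $f(x)$.*

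The idea is to take a partition of maximum rank and keep only a few positions on each side that witness this rank. Every other position acts as a matrix between the two sides. It can be assigned to either side without raising the rank, which forces the matrices to commute. To turn their product into a sum, we record exponents for the invertible factors and power sums that identify the others. The proofs are in Appendix C.

**Discussion.** Up to logarithmic factors, the size of a one-layer Transformer lies between $\log r(f)$ and $r(f)$. Majority attains the lower end. We next show that the upper end is attained too.

## 4 Lower Bounds That Do Not Use Order

### 4.1 One Layer of Attention

**Theorem 2.** *Let $N\ge100$ and $16\le M\le N$. There is an $f:\{0,1\}^N\to\{0,1\}$ with $R(f)\le M+1$ such that every one-layer Transformer of size $S$ that computes $f$ in $T$ passes satisfies*
$$S>M/16\qquad\text{or}\qquad ST>N/10.$$

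The task is membership in a fixed random list of $M$ strings. In any order, an RNN needs to remember only one list entry consistent with what it has read. The proof, in Appendix D.1, shows that no small table of keys and values can verify all the entries.

For $T=1$, the optimal size for this task lies between $M/16$ and $O(M\log N)$. For $M=N$, an RNN needs $\lceil\log(N+1)\rceil$ bits at most, whereas one layer needs $ST>N/16$.

### 4.2 Arbitrary Pooling

One might attribute this gap to the form of attention. A *pooling model* consists of a finite commutative monoid $\mathcal M$, embeddings $\mu_i:\Sigma\to\mathcal M$, and an arbitrary output function of $\prod_i\mu_i(x_i)$. It uses $\log|\mathcal M|$ bits. Lemma 1, with $q\le 2r$, gives a pooling model with $O(r\log(r|\Sigma|))$ bits.

**Task.** Divide $N=K(4K+1)$ bits into $K$ blocks of length $4K+1$. The function $\mathrm{Run}_K$ equals 1 when exactly one block contains a 1 and the number of trailing 1s in that block is even.

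**Theorem 3.** *We have $R(\mathrm{Run}_K)\le 2N$, but every pooling model for $\mathrm{Run}_K$ uses at least $K=\Omega(\sqrt N)$ bits.*

The proof is in Appendix D.2.

**Discussion.** For symmetric $f$, the equivalence classes of multisets, together with an overflow element, form a commutative monoid of size at most $(N+1)R(f)+1$ (cf. [11]). Theorem 3 shows that this fails when positions matter. A polynomial simulation therefore cannot begin by converting the RNNs into a single pooling operation.

## 5 Simulating Recurrence with 2-layer Transformers

A *counting query* specifies sets $A_1,\dots,A_N\subseteq\Sigma$ and returns $|\{i:x_i\in A_i\}|$. The following is our main result.

**Theorem 4.** *Let $c=\lceil\log R(f)\rceil$. A deterministic adaptive algorithm computes $f$ with $O(c^5\Lambda^5)$ counting queries.*

*Proof Sketch.* A *switch* is a position together with two possible symbols. A *counter* is a pattern on other positions that can offset repeated flips of a switch, in either direction. An entropy argument shows that every sufficiently large set of switches has a setting that contains a counter. From this we obtain a search procedure that either finds a counter in the actual input or narrows down the symbols at the unread positions.

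A few random switches can offset flips of most others. We use this to direct the search, until the counters found can offset every remaining possible change. Each unread symbol then corresponds to a short integer vector of counter movements. We query the sum of these vectors and show that it determines $f$. The full proof is in Appendix E. ∎

**Theorem 5.** *For every $f$ there is a $D=O(\log^5R(f)\cdot\Lambda^5)$ such that Transformers with one uniform head, width $O(D)$ and precision $O(\Lambda)$ compute $f$ in each of two ways:*

1. *with $D$ layers and one pass;*
2. *with two layers and $D$ passes.*

*Proof.* Pad the algorithm of Theorem 4 to exactly $D$ queries. Since $R(f)\le|\Sigma|^N$, we have $\log D=O(\Lambda)$.

For the first construction, position $i$ stores $i$, $x_i$, the answers so far, and the bit $\mathbb I[x_i\in A_i]$ for the next query. Attention averages this bit. The feedforward block recovers the count, stores it, and computes the next bit.

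For the second, the $j$th appended token is the answer to query $j$. Its embedding holds that answer in coordinate $j$, where all other tokens hold zero. One more coordinate marks the original input tokens. The first layer averages these coordinates, which gives every position the sequence length and all earlier answers. Each input position computes its bit for the next query, and appended tokens use zero. The second layer counts the bits. The last pass outputs $f(x)$. ∎

**Discussion.** The hypothesis on all orders cannot be weakened to one order. Under any partition, two parties can simulate $L$ uniform layers and $T$ passes by exchanging partial sums, at a cost of $O(LTmH(p+\log N))$ bits. For Dyck-(2,2) this must be $\Omega(N)$ by [1, Lemma 1], although a constant-size RNN reads that language from left to right.

## 6 Discussion and Final Remarks

Against one layer, recurrence keeps an exponential advantage when order plays no role, and Theorems 1 and 2 determine its extent up to a logarithmic factor. Against two uniform layers with a chain of thought, every superpolynomial advantage depends on the reading order.

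**Limitations.** Our results concern representation and do not address learning. The feedforward blocks may be expensive, Theorem 5 uses unmasked attention, and its exponents are not optimized. We leave open whether $C(f)$ can replace $\log R(f)$ in Theorem 4, with some other polynomial. This holds for XOR functions by [14]. In general, it would make communication under every partition a complete characterization of uniform attention.

## References

[1] S. Bhattamishra, M. Hahn, P. Blunsom, V. Kanade. Separations in the representational capabilities of Transformers and recurrent architectures. arXiv:2406.09347, 2024.

[2] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. NeurIPS, 2023.

[3] B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the Transformer architecture. arXiv:2402.08164, 2024.

[4] L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

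[5] A. Kozachinskiy, V. Opazo, F. Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.

[6] D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

[7] R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

[8] P. Barceló, A. Kozachinskiy, T. Steifer. Ehrenfeucht–Haussler rank and chain of thought. ICML, 2025.

[9] B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR, 2023.

[10] M. Szegedy. Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC. JCSS 47, 1993.

[11] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On the complexity of processing massive, unordered, distributed data. arXiv:cs/0611108, 2006.

[12] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

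[13] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC, 2020.

[14] H. Hatami, K. Hosseini, S. Lovett. Structure of protocols for XOR functions. SIAM J. Comput. 47, 2018.

[15] V. Grinberg, S. Sevast'yanov. Value of the Steinitz constant. Funct. Anal. Appl. 14, 1980.

[16] M. Agrawal, C. Saha, N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. STOC, 2013.

[17] M. Forbes, S. Ghosh, N. Saxena. Towards blackbox identity testing of log-variate circuits. ICALP, 2018.

[18] M. Laurent, B. Mourrain. A generalized flat extension theorem for moment matrices. Arch. Math. 93, 2009.

[19] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42, 1995.

[20] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[21] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA, 2018.

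## A Clarifications

**(1)** *Why are the feedforward blocks arbitrary?*

The RNNs being simulated have arbitrary transitions. All $2^{2^c}$ functions of $c$ input bits satisfy $R(f)\le2^c$, so short descriptions cannot cover them. The lower bounds of [1], and ours, allow the same freedom.

**(2)** *Could a Transformer simply merge hidden states?*

With attention directed at specific positions, it can merge equivalence classes along a fixed binary tree in $O(\log N)$ layers. That construction passes $\Theta(N)$ separate messages. In Theorem 5, the positions share only $D$ global counts, so a short chain of thought can hold the whole computation.

## B Preliminaries

**Fact 1** (Steinitz lemma [15]). *Fix a norm on $\mathbb R^d$. Finitely many vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $d$.*

**Fact 2** (structure of commutative algebras). *A finite-dimensional commutative algebra with identity is a product of local algebras. In a local algebra of dimension $d$, the non-units form an ideal $\mathfrak m$ with $\mathfrak m^d=0$, and the quotient by $\mathfrak m$ is a field.*

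**Fact 3** (from Pinsker's inequality). *Let $X$ be a uniform bit. If the laws of $Z$ given $X=0$ and given $X=1$ have total variation distance $\delta$, then $I(X;Z)\ge\delta^2/2$ nats.*

## C Construction for 1-layer Transformers

Let $V_i=\mathbb F_q^\Sigma$ and $V_J=\bigotimes_{i\in J}V_i$. We identify patterns on $J$ with the standard basis of $V_J$.

### C.1 Commuting Matrices

The next lemma is a form of rank concentration [16, 17]. The argument after it adapts the flat extension method for moment matrices [18].

**Lemma 2.** *Let $\Phi:V_I\to\mathbb F_q^n$ be linear of rank $\rho<q$. There are a set $J\subseteq I$ with $|J|\le\rho$ and vectors $g_i\in V_i$ for $i\in I\setminus J$ such that $\Phi(V_J\otimes\bigotimes_{i\in I\setminus J}g_i)=\Phi(V_I)$.*

*Proof.* Let $\xi_i=(\xi_{i,a})_{a\in\Sigma}$ be vectors of indeterminates. For $J\subseteq I$, let $W_J$ be the span over $\mathbb F_q(\xi)$ of the vectors
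$$\Phi\Big(y\otimes\bigotimes_{i\in I\setminus J}\xi_i\Big),\qquad y\in\Sigma^J.$$
These spaces increase with $J$ and have dimension at most $\rho$. Starting from $J=\emptyset$, add a position whenever doing so increases the dimension. We end with $|J|\le\rho$ and $W_J=W_{J\cup\{i\}}$ for every $i\in I$.

The space $W_{J\cup\{i\}}$ has generators that do not involve $\xi_i$, so its reduced row echelon basis does not involve $\xi_i$ either. This basis is unique. Its entries therefore involve no indeterminate, and $W_J$ is defined by linear equations over $\mathbb F_q$.

Apply these equations to the generators of $W_J$ and compare coefficients of monomials in $\xi$. This gives $\Phi(z)\in W_J$ for every $z\in\Sigma^I$, so $\dim W_J=\rho$. Some $\rho\times\rho$ minor of the generators is thus a nonzero polynomial. Its degree in each variable is at most $\rho<q$, so it is nonzero at some point $g$ over $\mathbb F_q$. ∎

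*Proof of Lemma 1.* Extend $f$ to a linear form $F$ on $V_{[N]}$. Let $\rho\le r$ be the largest rank modulo $q$ of a matrix $f_J$, and take a partition that attains it. Apply Lemma 2 to its row side, and then to the column side of the resulting bilinear form.

We obtain disjoint sets $P_1,P_2$ of size at most $\rho$, and vectors $g_i$ for $i\in Y=[N]\setminus(P_1\cup P_2)$. From now on, positions of $Y$ omitted from an argument of $F$ are filled with $g_i$. The form on $V_{P_1}\times V_{P_2}$ has rank $\rho$, so we can choose $u_1,\dots,u_\rho\in V_{P_1}$ and $v_1,\dots,v_\rho\in V_{P_2}$ with $F(u_j\otimes v_k)=\mathbb I[j=k]$.

**Commutation.** For disjoint $I,J\subseteq Y$, the form on $V_{P_1\cup I}\times V_{P_2\cup J}$ is a restriction of a partition matrix. Its rank is at most $\rho$, and it contains the identity matrix above. The Schur complement therefore vanishes:
$$F(\alpha\otimes\beta)=\sum_{j=1}^{\rho}F(\alpha\otimes v_j)\,F(u_j\otimes\beta).\tag{1}$$

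For $w\in V_I$, define the matrix $G(w)$ by $G(w)_{jk}=F(u_j\otimes w\otimes v_k)$. For $w'\in V_J$, applying (1) to $(I,J)$ and to $(J,I)$ gives
$$G(w\otimes w')=G(w)G(w')=G(w')G(w).\tag{2}$$
Write $G_i(a)$ for the matrix of symbol $a$ at position $i$. Applying (1) to $(\emptyset,Y)$ and then to $(Y,\emptyset)$ gives
$$f(x)=\sum_{j,k}F(x_{P_1}\otimes v_j)\Big(\prod_{i\in Y}G_i(x_i)\Big)_{jk}F(u_k\otimes x_{P_2}).\tag{3}$$

**Dimension.** The space $\mathcal E=G(V_Y)$ contains the identity. Its dimension is at most the rank of $f_Y$ modulo $q$, hence at most $\rho$. Lemma 2 and (2) give a set $P_3\subseteq Y$ of size at most $\rho$ and a vector $g'\in V_{Y\setminus P_3}$ with $\mathcal E=G(V_{P_3})G(g')$. Since $G(V_{P_3})\subseteq\mathcal E$, comparing dimensions gives $G(V_{P_3})=\mathcal E$.

For $i\in Y\setminus P_3$, the matrix $G_i(a)$ lies in $\mathcal E$. By (2), it commutes with all of $\mathcal E$ and satisfies $G_i(a)\mathcal E\subseteq\mathcal E$. These matrices and the identity thus generate a commutative algebra $\mathcal A\subseteq\mathcal E$. Equation (3) proves the lemma with $P=P_1\cup P_2\cup P_3$. ∎

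### C.2 Products as Sums

**Lemma 3.** *Let $\mathcal A$ be a commutative $\mathbb F_q$-algebra of dimension $d$ with identity, where $q>\max(d,N|\Sigma|)$ is prime. Given elements $G_i(a)\in\mathcal A$, there are vectors $\phi_i(a)\in\{0,\dots,q-1\}^{2d}$ such that the integer sum $\sum_i\phi_i(x_i)$ determines $\prod_iG_i(x_i)$.*

*Proof.* By Fact 2, it suffices to treat a local algebra and concatenate the encodings.

**Units.** We claim that there are $d$ units such that every unit is a product of their powers, with exponents in $\{0,\dots,q-1\}$. Suppose that $\mathcal A/\mathfrak m$ has $q^e$ elements, and let $\gamma$ lift a generator of its multiplicative group. By base-$q$ expansion, the $e$ units $\gamma,\gamma^q,\dots,\gamma^{q^{e-1}}$ express every unit up to a factor in $1+\mathfrak m$.

For each $k\ge1$, lift an $\mathbb F_q$-basis of $\mathfrak m^k/\mathfrak m^{k+1}$ to elements $b_j$. Then
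$$\prod_j(1+b_j)^{n_j}\equiv1+\sum_jn_jb_j\pmod{\mathfrak m^{k+1}}.$$
The units $1+b_j$ thus express every element of $1+\mathfrak m^k$ up to a factor in $1+\mathfrak m^{k+1}$. Over all $k$ there are $d-e$ of them, which proves the claim.

Encode a unit $G_i(a)$ by its $d$ exponents followed by $d$ zeros. The sum of these encodings determines the product of the unit factors.

**Non-units.** Give the pairs $(i,a)$ distinct nonzero labels $\lambda\in\mathbb F_q$. Encode a non-unit by $d$ zeros followed by the residues $1,\lambda,\dots,\lambda^{d-1}$. The sum gives the number $n$ of non-unit factors. If $n\ge d$, the product is zero. Otherwise it gives the first $n$ power sums of their labels. Since $n<q$, Newton's identities recover the labels, and hence the factors. ∎

*Proof of Theorem 1.* If $r\ge N$, give each position a private coordinate that holds its symbol. The average then determines the input.

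Otherwise choose a prime $q\in(N|\Sigma|,2N|\Sigma|]$ and apply Lemmas 1 and 3. Give each position of $P$ a private coordinate, and embed the other positions by $\phi_i(x_i)$. This uses at most $3r+2r$ coordinates, with integer entries below $q$. Uniform attention with precision $O(\Lambda)$ determines their sum, which determines $f(x)$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

Choose $z_1,\dots,z_M$ independently and uniformly from $\{0,1\}^N$, and let $f$ indicate membership in this list. Each $f_J$ has at most $M$ nonzero rows, so $R(f)\le M+1$.

Fix $m,p,H,T$ with $S\le M/16$ and $ST\le N/10$. We use two kinds of objects.

- A *table* gives the keys and values of all $2N$ position–symbol pairs in all heads. There are at most $2^{4NS}$ tables.
- A *transcript* gives $x_N$, the queries and head outputs at the last position in each pass, and the keys and values of the appended tokens. There are at most $2^{4ST+1}$ transcripts.

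Fix a table. For a transcript $\tau$, let $X(\tau)$ consist of the inputs that have the recorded last bit and produce the recorded head outputs. Here the heads use the table for the input positions, and use $\tau$ for the queries and the appended tokens. Call an input *certified* if it belongs to some $X(\tau)$ of size at most $M$. The number of certified inputs is at most
$$M\,2^{4ST+1}\le2^{N/2}.$$

Suppose that a Transformer with this table computes $f$, and let $\tau$ be its transcript on $z_j$. By induction on the passes, every input in $X(\tau)$ yields the same appended tokens and the same answer as $z_j$. Thus $X(\tau)\subseteq f^{-1}(1)$, and $z_j$ is certified.

A fixed table certifies all $M$ strings with probability at most $2^{-NM/2}$. There are at most $N^4$ choices of $(m,p,H,T)$. The probability that some choice and some table certify all the strings is therefore at most
$$N^4\,2^{NM/4}\,2^{-NM/2}\le N^42^{-4N}<1.\qquad∎$$

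### D.2 Proof of Theorem 3

Fix $J$. The zero pattern lies in one class, and all patterns with 1s in two different blocks lie in one class. For any other pattern, the class is determined by the block containing its 1s and by its last 0 in that block, if there is one. Hence $R(\mathrm{Run}_K)\le2+K(4K+2)\le2N$.

Suppose that a pooling model has $|\mathcal M|<2^K$. For a set $X$ of positions, write $\mu^a(X)=\prod_{i\in X}\mu_i(a)$.

**Within a block.** Number the positions of block $B_v$ from $1$ to $4K+1$. There are $2^{2K}>|\mathcal M|^2$ sets of even positions, so two distinct ones agree under both $\mu^0$ and $\mu^1$. Let $t$ be the last position at which they differ. Add to both sets all positions of the block after $t$ that they lack. The added positions are the same for both, so the resulting sets $X_v^0,X_v^1$ still agree under $\mu^0$ and $\mu^1$.

Both sets contain position $4K+1$. The last missing position is $t$ for one set and $t-1$ for the other. Hence $\mathrm{Run}_K$ differs on their indicator strings.

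**Across blocks.** For $\sigma\in\{0,1\}^K$, let $g(\sigma)=\prod_v\mu^0(B_v\setminus X_v^{\sigma_v})$. There are $\sigma\ne\sigma'$ with $g(\sigma)=g(\sigma')$. Choose $u$ with $\sigma_u\ne\sigma'_u$. The pooled value of the indicator string of $X_u^{\sigma_u}$ is
$$g(\sigma)\cdot\mu^1(X_u^{\sigma_u})\prod_{v\ne u}\mu^0(X_v^{\sigma_v}).$$
Every factor is unchanged when $\sigma$ is replaced by $\sigma'$. Two strings with different answers thus have the same pooled value, a contradiction. ∎

## E Simulation by Counting Queries

Set $c=\lceil\log R(f)\rceil$, $k=6c$ and $t=2k\Lambda+1$.

### E.1 Switches and Counters

A *switch* is a pair $(i,\{a,a'\})$ with $i\in[N]$ and distinct $a,a'\in\Sigma$. There are fewer than $2^\Lambda$ switches. For a set $B$ of switches at distinct positions, a *setting* is a pattern that chooses one of the two symbols of each switch.

Such a set $B$ *absorbs* a switch $(i,\{a,a'\})$ at another position if $(u,a)\sim(v,a')$ for some settings $u,v$ of $B$. This remains true when $B$ is enlarged away from $i$. A list of switches *covers* a switch $e$ if one of its members is at the position of $e$, or if some of its members, at distinct positions, form a set that absorbs $e$.

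**Lemma 4.** *In any list of switches, at most $c$ members are not covered by the rest of the list.*

*Proof.* The uncovered members occupy distinct positions. If two of their settings were equivalent, any switch on which the settings differ would be absorbed by the others. Thus $n$ uncovered members give $2^n\le R(f)$ classes. ∎

A pattern $P$ *contains a counter* for a switch $(b,\{\alpha_0,\alpha_1\})$ if, after naming the two symbols suitably, $P=(y_0,\alpha_0)$ with $\alpha_0$ at position $b$, and there are patterns $y_{-t},\dots,y_t$ on the other positions of $P$ with
$$(y_j,\alpha_1)\sim(y_{j+1},\alpha_0)\qquad(-t\le j<t).\tag{4}$$
Every extension of $P$ then contains a counter for the same switch.

**Lemma 5.** *Any set of $n>8ct^2$ switches at distinct positions has a setting that contains a counter for one of them.*

*Proof.* Identify the settings with $\{0,1\}^n$ and write $[u]$ for the class of $u$. For each switch $b$, form a directed multigraph on the classes. It has an edge from $[y,0]$ to $[y,1]$ for each setting $y$ of the other switches. A walk with $2t+1$ edges gives (4), so suppose that none of these graphs has such a walk.

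Let $\theta_b(Z)\in[0,2t]$ be the length of the longest walk ending at class $Z$. For every $y$,
$$\theta_b([y,1])\ge\theta_b([y,0])+1.$$
Let $X$ be a uniform setting and let $Z=[X]$. The conditional means of $\theta_b(Z)$ given $X_b=1$ and $X_b=0$ differ by at least 1. The two conditional laws of $Z$ therefore have total variation distance at least $1/(2t)$. By Fact 3 and the independence of the bits $X_b$,
$$\frac{n}{8t^2}\le\sum_bI(X_b;Z)\le I(X;Z)\le\ln R(f)\le c.$$
This contradicts the assumption on $n$. ∎

### E.2 Finding a Counter in the Input

If a counting query has a positive answer, binary search over its position–symbol pairs finds some $(i,x_i)$ with $x_i\in A_i$, using $O(\Lambda)$ further queries. We then call position $i$ *read*. The next proof adapts the shattering potential of Alon et al. [20].

**Lemma 6.** *Let $E'$ be a set of switches at unread positions. With $O(ct^2\Lambda^2)$ queries, we can read some new positions and reach one of two outcomes:*

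*(a) The newly read pattern contains a counter for a member of $E'$.*

*(b) For each position $i$ that is still unread, we know a set $I_i\ni x_i$, and no switch of $E'$ at $i$ has both symbols in $I_i$.*

*Proof.* Let $P$ be the newly read pattern, initially empty. Call $Q\subseteq E'$ *free for $P$* if its members occupy distinct positions outside $P$, and no extension of $P$ by a setting of $Q$ contains a counter for a member of $E'$. Let $\nu(P)$ be the number of free sets. Lemma 5 gives
$$\nu(\emptyset)\le(|E'|+1)^{8ct^2}\le2^{8ct^2\Lambda}.$$
If $\nu(P)=0$, the empty set is not free, so (a) holds.

For an unread position $i$, write $P_{i,a}$ for $P$ extended by $a$ at $i$. For each $e=(i,\{a,a'\})\in E'$ we have
$$\nu(P_{i,a})+\nu(P_{i,a'})\le\nu(P).\tag{5}$$
Indeed, a set $Q$ that is free for either extension avoids $i$ and is free for $P$. If it is free for both, then $Q\cup\{e\}$ is also free for $P$.

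While $\nu(P)>0$, put $I_i=\{a:\nu(P_{i,a})>\nu(P)/2\}$ and count the unread positions with $x_i\notin I_i$. If there are none, (5) gives (b). Otherwise read one and add it to $P$. This at least halves $\nu(P)$, so it happens at most $8ct^2\Lambda+1$ times. ∎

### E.3 Collecting Enough Counters

The next step is a deterministic version of the sampling argument behind Clarkson's algorithm [19].

**Lemma 7.** *With $O(c^5\Lambda^5)$ queries, we can find a set $B$ of at most $k\Lambda$ switches and a set $\Sigma_i\ni x_i$ for each unread position $i$, such that:*

1. *the input contains counters for the members of $B$ on pairwise disjoint sets of read positions;*
2. *$B$ absorbs every switch $(i,\{a,a'\})$ with $i$ unread and $a,a'\in\Sigma_i$.*

*Proof.* Start with $B=\emptyset$ and $\Sigma_i=\Sigma$. Call a switch *live* if it violates condition 2. We only read positions, shrink the sets $\Sigma_i$ and enlarge $B$, so the set of live switches never grows. We run phases until it is empty.

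**One phase.** Let $E$ be the set of live switches at the start of the phase. For a list $L$, let $\pi_j(L)$ be the probability that a uniform member of $E$ is not covered by $L$ together with $j$ further independent uniform members of $E$. Lemma 4 and symmetry give $\pi_k(\emptyset)\le c/(k+1)$. By definition,
$$\pi_j(L)=\mathbb E_{e\in E}\,\pi_{j-1}(L,e).$$

Begin with $L$ empty. For $j=k,\dots,1$, let
$$E'=\{e\in E:\pi_{j-1}(L,e)\le(1+1/k)\,\pi_j(L)\}.$$
By Markov's inequality, $|E'|\ge|E|/(k+1)$. Apply Lemma 6 to the members of $E'$ at unread positions.

- In outcome (a), append the switch to $L$, record its counter, and continue.
- In outcome (b), replace each $\Sigma_i$ by $\Sigma_i\cap I_i$, discard $L$, and abandon the phase. No member of $E'$ is live any longer.

If all $k$ searches have outcome (a), then
$$\pi_0(L)\le(1+1/k)^k\,\frac{c}{k+1}<\frac12.$$
We complete the phase by adding $L$ to $B$. Every switch covered by $L$ is now at a read position or absorbed by $B$, so at least half of $E$ is no longer live.

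**Cost.** Initially there are fewer than $2^\Lambda$ live switches. At most $\Lambda$ phases are therefore completed, which gives $|B|\le k\Lambda$. An abandoned phase removes at least a $1/(k+1)$ fraction of the live switches, so at most $(k+1)\Lambda$ phases are abandoned. The total number of queries is at most
$$(k+2)\Lambda\cdot k\cdot O(ct^2\Lambda^2)=O(c^5\Lambda^5).$$
Each search reads only new positions, so the counters are disjoint. ∎

### E.4 Proof of Theorem 4

We now use the Steinitz lemma to keep a path inside a small box, as in its applications to integer programming [21]. Apply Lemma 7 and let $U$ be the set of read positions. Identify settings of $B$ with vectors in $\{0,1\}^B$, where 0 stands for the symbol $\alpha_0$ that occurs in $x$.

**The final queries.** For each $i\notin U$, fix $z_i\in\Sigma_i$. For each $a\in\Sigma_i$, choose settings $u,v$ with $(u,a)\sim(v,z_i)$, taking $u=v$ when $a=z_i$. Put
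$$\delta_i(a)=v-u\in\{-1,0,1\}^B.$$
Two counting queries per coordinate give $\sum_{i\notin U}\delta_i(x_i)$.

Let $x'$ be any input with the same answers to all queries. Then $x'_U=x_U$, each $x'_i$ with $i\notin U$ lies in $\Sigma_i$, and $x'$ has the same sum. It remains to prove that $f(x')=f(x)$.

**Changing one symbol.** For $h\in\mathbb Z^B$ with $\|h\|_\infty\le t$, define a pattern $Y(h)$ on $U$. It sets the counter of each $b\in B$ to its pattern $(y_{h_b},\alpha_0)$, and it agrees with $x$ on the rest of $U$. Thus $Y(0)=x_U$. We claim that for $i\notin U$, $a\in\Sigma_i$ and $\|h\|_\infty<t$,
$$(Y(h),a)\sim\big(Y(h+\delta_i(a)),z_i\big).\tag{6}$$
Let $u,v$ be the settings chosen for $(i,a)$, and make three replacements.

1. For each $b$ with $u_b=1$, use (4) to replace $(y_{h_b},\alpha_0)$ by $(y_{h_b-1},\alpha_1)$. The switches now have setting $u$.
2. Replace $(u,a)$ by $(v,z_i)$.
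3. For each $b$ with $v_b=1$, use (4) to replace $(y_{h_b-u_b},\alpha_1)$ by $(y_{h_b-u_b+1},\alpha_0)$.

All indices are in the range of (4), and each replacement preserves the class. This proves (6).

Put $\Delta_i=\delta_i(x_i)-\delta_i(x'_i)$. Applying (6) to both sides shows that
$$(Y(h),x_i)\sim(Y(h+\Delta_i),x'_i)\tag{7}$$
whenever $\|h\|_\infty<t$ and $\|h+\Delta_i\|_\infty<t$.

**Changing all symbols.** The vectors $\Delta_i$ have sum zero and $\ell_\infty$-norm at most 2. By Fact 1, they can be ordered so that every partial sum has norm at most $2|B|\le2k\Lambda<t$. Start from $x$ and apply (7) to the unread positions in this order. Each step preserves $f$. At the end, every unread position holds its symbol from $x'$, and the pattern on $U$ has returned to $Y(0)=x'_U$. Hence $f(x)=f(x')$. ∎
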